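# OPTIMAL ORDERS OF SMOOTHNESS FOR LOCAL MEDIANS

Claude

*Autonomous unpublished manuscript*

Local averaging increases the $L^q$ norm of the gradient of a regression function by at most a constant factor, for every $q\ge1$. The corresponding statement for local medians is shown to have a critical exponent. For spherical windows in dimension $d\ge3$, under the usual bounds on the design and error densities, it is true if and only if $q\ge(d+1)/(d-1)$. For a uniform design with identically distributed errors and $d\ge2$, the critical exponent is $1+2/d$. For cubical windows the two exponents are $\infty$ and $2$. In each case, the order of $L^q$ smoothness that survives below the critical exponent is determined.

*Key words and phrases.* Local median, conditional median function, median filter, Sobolev inequality, total variation, window shape.

## 1. Introduction.

Consider a real response $Y$ and a $d$-dimensional measurement variable $X$, $d\ge2$, with conditional median $\theta(x)=\operatorname{med}(Y|X=x)$. The local median estimator at $x$ is the sample median of the responses whose measurements fall in a window $B_\delta(x)$ of radius $\delta$. Its population value is
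$$\theta_\delta(x)=\operatorname{med}\big(Y\mid X\in B_\delta(x)\big).$$
Since the procedure is used as a smoother, one would expect $\theta_\delta$ to be no rougher than $\theta$. This paper asks whether
$$\int|\nabla\theta_\delta|^q\le c\int|\nabla\theta|^q\tag{1.1}$$
with $c$ independent of $\theta$ and $\delta$, and how much smoothness remains when (1.1) fails.

For local averages, (1.1) holds for every $q\ge1$, with balls and cubes alike. This follows from Jensen's inequality when $X$ is uniform, and from the Poincaré and trace inequalities when its density is bounded above and below. Truong (1989), answering a question of Stone (1982) for Lipschitz functions, showed that local medians over balls converge at the same optimal rates as local averages in every $L^q$ norm. Chaudhuri (1991) treated higher smoothness by local polynomials. Arias-Castro and Donoho (2009) found that the advantage of the median near an edge appears when the noise is small relative to the edge. These papers measure the distance from $\theta$ and do not treat the roughness of the fit.

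Some related facts are known for a uniform design without noise, where $\theta\mapsto\theta_\delta$ is the median filter. The filter is monotone and commutes with translations and with the addition of constants, so it preserves Lipschitz bounds [compare Crandall and Tartar (1980)]. On the line it does not increase total variation. Esedoğlu, Guo and Li (2024) showed that suitably weighted median filters decrease a nonlocal substitute for total variation. Heikkinen, Koskela and Tuominen (2017) obtained smoothness estimates for discrete median convolutions, in which medians over a fixed family of balls are joined by a partition of unity. The analogue of (1.1) for the maximal function is due to Kinnunen (1997). The author knows of no earlier result on (1.1) itself for finite $q$ and $d\ge2$.

The answer depends on the dimension, the regularity of the design and the curvature of the window. If $\theta$ has one derivative in $L^q$, the order of smoothness guaranteed for $\theta_\delta$ is $\min\{1,\kappa(1-1/q)\}$. For balls, $\kappa=(d+1)/2$ under Truong's conditions, and $\kappa=(d+2)/2$ for a uniform design with identically distributed errors. For cubes the two values are $1$ and $2$. Section 2 states these results and Section 3 proves them.

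## 2. Statement of results.

Let $U\subset\mathbf R^d$ be bounded and open, and let $C\subset U$ be compact with nonempty interior. The window $B_\delta(x)$ is the closed ball of radius $\delta$ about $x$, except in Theorem 3, where it is $x+[-\delta,\delta]^d$. Throughout, $\delta$ is so small that $C$ contains a ball of radius $d\delta$ and $U$ contains the $6d\delta$-neighborhood of $C$. For $1\le q<\infty$, write $\|\cdot\|_q$ and $\|\cdot\|_{q,U}$ for the $L^q$ norms on $C$ and $U$.

The first three conditions are those of Truong (1989). The first is used only qualitatively: its constant enters none of the bounds.

**Condition 1.** The function $\theta$ is Lipschitz on $U$.

**Condition 2.** $X$ has a density $f$ with $M_1^{-1}\le f\le M_1$ on $U$.

**Condition 3.** For $x\in U$, the law of $Y$ given $X=x$ has a density, which lies between $M_1^{-1}$ and $M_1$ on $(\theta(x)-\varepsilon_0,\theta(x)+\varepsilon_0)$.

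The function $\theta$ takes the value $\theta_\delta(x)$ somewhere in $B_\delta(x)$. Hence the density of $Y$ given $X\in B_\delta(x)$ is bounded below near $\theta_\delta(x)$, so this median is unique and Lipschitz in $x$.

The next condition leaves $\theta$ as the only source of irregularity.

**Condition 4.** On $U$, the density $f$ is constant and the law of $Y-\theta(X)$ given $X=x$ does not depend on $x$.

Fix $q$ and a list of conditions. Call $s\in[0,1]$ an *achievable order* if, for each $M_1$ and $\varepsilon_0$, there is a $c$ such that
$$\|\theta_\delta(\cdot+u)-\theta_\delta\|_q\le c\,\delta^{1-s}|u|^s\,\|\nabla\theta\|_{q,U},\qquad |u|\le\delta,\tag{2.1}$$
for all $\delta$ and all distributions satisfying the conditions. The supremum of the achievable orders is the *optimal order*. If $s=1$ is achievable, letting $u\to0$ gives the precise form of (1.1):
$$\|\nabla\theta_\delta\|_q\le c\,\|\nabla\theta\|_{q,U}.\tag{2.2}$$

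**THEOREM 1.** *Under Conditions 1–3, the optimal order for balls is*
$$\min\Big\{1,\ \frac{d+1}{2}\Big(1-\frac1q\Big)\Big\}.$$
*If $d\ge3$, this order is achievable, and (2.2) holds if and only if $q\ge(d+1)/(d-1)$.*

**THEOREM 2.** *Under Conditions 1–4, the optimal order for balls is*
$$\min\Big\{1,\ \frac{d+2}{2}\Big(1-\frac1q\Big)\Big\}.$$
*Inequality (2.2) holds for $q>1+2/d$ and fails for $q<1+2/d$. If $d=2$, it also holds for $q=2$.*

**THEOREM 3.** *For cubes, the optimal order is $1-1/q$ under Conditions 1–3 and $\min\{1,2(1-1/q)\}$ under Conditions 1–4. Both are achievable. Inequality (2.2) fails for every finite $q$ in the first case, and holds if and only if $q\ge2$ in the second.*

**REMARK 1.** Both sides of (2.1) scale linearly with $Y$. The same constant therefore applies when the errors are multiplied by any positive number and, by Fatou's lemma, when there are no errors. The counterexamples work with normal errors or with none. Thus Theorem 2 includes the ordinary median filter. In particular, one pass of that filter can multiply the total variation of an image by an arbitrarily large factor.

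**REMARK 2.** The sets $B_\delta(x)\times(-\infty,t]$ form a Vapnik–Chervonenkis class. For fixed $\delta$, the sample local median $\hat\theta_n$ therefore converges uniformly to $\theta_\delta$, and the left side of (2.1) is the almost sure limit of $\|\hat\theta_n(\cdot+u)-\hat\theta_n\|_q$.

**REMARK 3.** If $\theta$ varies by less than $\varepsilon_0/2$ on every window, then (2.2) holds for all $q$; see (3.4). This is eventually the case for a fixed distribution as $\delta\to0$. Smoothness is lost only in windows where the signal varies more than the noise, which is the situation in which medians are preferred for preserving edges.

**REMARK 4.** The optimal order is determined in all cases, but its achievability is not. In particular, (2.2) is left undecided in Theorem 1 for $d=2$, $q\ge3$, and in Theorem 2 for $d\ge3$, $q=1+2/d$. In both cases every $s<1$ is achievable.

## 3. Proofs.

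The letter $c$ denotes positive constants that may change from line to line. Set
$$\Gamma(z,y)=f(z)\big[P(Y-\theta(X)\le y\mid X=z)-\tfrac12\big].$$
Rescale the two arguments so that $\delta=1$ and $\varepsilon_0=2$. Write $B$ for the window at the origin, $B(x)=x+B$ and $m=\theta_\delta$. For some $M$ depending only on the original $M_1$ and $\varepsilon_0$,
$$\Gamma(z,0)=0,\quad|\Gamma|\le M,\quad\partial_y\Gamma\ge0,\quad M^{-1}\le\partial_y\Gamma\le M\ \text{ for }|y|\le1.\tag{3.1}$$
Then $m(x)$ is the unique root $t$ of $\varphi_t(x)=0$, where
$$g_t(z)=\Gamma(z,t-\theta(z)),\qquad\varphi_t(x)=\int_{B(x)}g_t.$$

In proving upper bounds, $\Gamma$ and $\theta$ may be assumed smooth. To see this, mollify both, and subtract from the mollified $\Gamma$ its value at $y=0$. This preserves (3.1), with $2M$ for $M$, and under Condition 4 it leaves $\Gamma$ independent of $z$. Since $\theta$ is uniformly continuous, for each $\eta>0$ the new $\varphi_t(x)$ eventually lies between the old $\varphi_{t-\eta}(x)-\eta$ and $\varphi_{t+\eta}(x)+\eta$. So the roots converge pointwise, and Fatou's lemma transfers the bounds.

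It is also enough to prove a local bound. Rotate so that $u=he_1$. By the triangle inequality, $h$ may be taken smaller than any fixed constant. Let $Q$ be the closed coordinate cube centered at the origin with diameter $1/4$, and let $B^*$ be the ball of radius $2d$ about the origin. Set $Q_h=Q\cap(Q-he_1)$ and $\Lambda^q=\int_{B^*}|\nabla\theta|^q$. Then (2.1) follows by summing
$$\int_{Q_h}|m(x+he_1)-m(x)|^q\,dx\le c\,h^{qs}\Lambda^q\tag{3.2}$$
over translates of $Q$ with bounded overlap.

**PROOF OF THEOREM 1.** Put $k_t(z)=\partial_y\Gamma(z,t-\theta(z))$ and
$$w_t(x)=\int_{B(x)}k_t,\qquad V_t(x)=\int_{B(x)}k_t|\nabla\theta|,\qquad\mathcal E_t=\int_{B^*}k_t|\nabla\theta|^q.$$
At $t=m(x)$ we have $w_t(x)>0$, so $m$ is smooth and $\nabla m=-\nabla\varphi_t/w_t$. With $\mathbf n$ the outer normal,
$$|\nabla\varphi_t(x)|=\Big|\int_{\partial B(x)}g_t\,\mathbf n\Big|\le c,\qquad\int\mathcal E_t\,dt\le2M\Lambda^q.\tag{3.3}$$
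Write $x=(x_1,x')$. For $\lambda\ge1$, $b>0$ and $Z\subset Z_{t,\lambda}$, define
$$Z_{t,\lambda}=\{x\in Q:\varphi_t(x)=0,\ V_t(x)\le\lambda\},\qquad S_b(Z)=\int\sum_{x_1:\,(x_1,x')\in Z}|\partial_1\varphi_t(x)|^b\,dx'.$$
The first lemma, valid for both windows, reduces the problem to a bound on $S_b$.

**LEMMA 1.** (i) *If $|x|,|\tilde x|\le1$, then $|m(x)-m(\tilde x)|\le c|x-\tilde x|^{1-1/q}\Lambda$.*

(ii) *Suppose $A\ge1$ and $S_b(Z_{t,\lambda})\le A\lambda$ for all $t$ and all $\lambda\ge1$. Then (3.2) holds, with constant $cA$, for $s=\min\{1,(1+1/b)(1-1/q)\}$.*

**PROOF.** Let $|x|\le1$, $t=m(x)$ and $c_0=\operatorname{vol}(B)/(2M^2+2)$. Call $x$ *flat* if $\{z\in B(x):|\theta(z)-t|<1\}$ has volume greater than $c_0$, and *steep* otherwise.

Let $\bar\theta$ be the average of $\theta$ on $B^*$, and let $I=\int_{B(x)}|\theta-\bar\theta|$. Suppose $\Delta=t-\bar\theta>0$. The part of $B(x)$ where $\theta>\bar\theta+\Delta/2$ has volume at most $2I/\Delta$, and the integral of $g_t$ over it is at least $-M\min(2I/\Delta,I)$. On the rest of $B(x)$, $g_t\ge M^{-1}\min(1,\Delta/2)$. Since $\varphi_t(x)=0$, it follows that $\Delta\operatorname{vol}(B)\le2(M^2+1)I$. The case $\Delta<0$ is symmetric.

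Now $|g_t|\le M|t-\theta|$, so the Poincaré and trace inequalities give
$$|\nabla\varphi_t(x)|\le cI+c\int_{\partial B(x)}|\theta-\bar\theta|\le c\Lambda.$$
At a flat point $w_t(x)\ge c_0/M$. Hence
$$|\nabla m(x)|\le c\Lambda\qquad\text{if }x\text{ is flat}.\tag{3.4}$$

Let $x$ be steep, and let $v_+$ and $v_-$ be the volumes of the parts of $B(x)$ where $\theta\ge t+1$ and $\theta\le t-1$. From $\varphi_t(x)=0$ we get $v_-\le M^2(v_++c_0)$. Thus $\operatorname{vol}(B)\le(M^2+1)(v_++c_0)$, so $v_+\ge c_0$. Likewise $v_-\ge c_0$. The Poincaré inequality on $B(x)$, applied to $\theta-t$ truncated to $[-1,1]$, now gives $V_t(x)\ge c$. With $a=q-1$, Hölder's inequality gives $V_t^q\le\mathcal E_tw_t^a$. Hence
$$V_t(x)\ge c,\qquad|\partial_1m(x)|^a\le\mathcal E_t\,|\partial_1\varphi_t(x)|^a\,V_t(x)^{-q}\qquad\text{if }x\text{ is steep}.\tag{3.5}$$

Consider the segment from $x$ to $x+he_1$. For each $t$ between the values of $m$ at its ends, let $x_t$ be the first point of the segment at which $m=t$. By (3.4), the levels for which $x_t$ is flat have measure at most $ch\Lambda$. Let $T$ be the set of remaining levels and $T'=\{x_t:t\in T\}$. Since $m$ is one-to-one on $T'$, a change of variables and Hölder's inequality give
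$$|T|^q=\Big(\int_{T'}|\partial_1m|\Big)^q\le h^a\int_{T'}|\partial_1m|^q=h^a\int_T|\partial_1m(x_t)|^a\,dt.\tag{3.6}$$
By (3.3) and (3.5), this is at most $ch^a\Lambda^q$. The direction $e_1$ was arbitrary, so (i) follows. This also proves (ii) for $q=1$.

For $q>1$, let $N_{t,\lambda}(x)$ be the maximum of $|\partial_1\varphi_t|$ over the points of $Z_{t,\lambda}$ on the segment, or zero if there are none. Then
$$\int_{Q_h}N_{t,\lambda}^b\le hS_b(Z_{t,\lambda})\le A\lambda h.$$
Put $\gamma=\min(1,a/b)$. Using Hölder's inequality if $a<b$, and the boundedness of $N_{t,\lambda}$ otherwise, we obtain $\int_{Q_h}N_{t,\lambda}^a\le c(A\lambda h)^\gamma$. By (3.5) and (3.6),
$$\int_{Q_h}|T|^q\,dx\le ch^a\int\mathcal E_t\sum_{\lambda=1,2,4,\dots}\lambda^{-q}(A\lambda h)^\gamma\,dt\le cAh^{a+\gamma}\Lambda^q.$$
The sum converges because $\gamma<q$. Finally, $a+\gamma=qs$. □

The next step uses the fact that a smooth function has a small derivative where its zeros are close together. Ghisi and Gobbino (2013) use Rolle's theorem in a similar way for Hölder functions.

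Let $H^r$ denote the $L^2$ Sobolev space of order $r=k+\alpha$, with $k$ an integer and $0\le\alpha<1$. For an interval $J$, set $[\psi]_{r,J}^2=\int_J|\psi^{(k)}|^2$ if $\alpha=0$, and otherwise
$$[\psi]_{r,J}^2=\int_J\int_J\frac{|\psi^{(k)}(v)-\psi^{(k)}(v')|^2}{|v-v'|^{1+2\alpha}}\,dv\,dv'.$$
On the whole line this is a constant multiple of $\int|\xi|^{2r}|\hat\psi(\xi)|^2d\xi$. For this identity and the embedding used below, see Di Nezza, Palatucci and Valdinoci (2012).

**LEMMA 2.** *Let $3/2<r<d+1$. If $\psi\in H^r(J)$ has $d+1$ zeros in $J$, including both endpoints, then*
$$\sup_J|\psi'|\le c|J|^{r-3/2}[\psi]_{r,J}.$$

**PROOF.** By scaling, take $J=[0,1]$. Choose $k+1$ zeros, including $0$ and $1$. The divided difference of $\psi$ at these points vanishes. By the B-spline formula of Curry and Schoenberg (1966), it equals $\int N\psi^{(k)}/k!$, where $N$ is a probability density on $J$ bounded by $k$, whatever the spacing of the points. Thus
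$$\psi^{(k)}(v)=\int N(v')\big[\psi^{(k)}(v)-\psi^{(k)}(v')\big]dv',$$
and $\|\psi^{(k)}\|_{L^2(J)}\le c[\psi]_{r,J}$. By Rolle's theorem every lower derivative vanishes somewhere in $J$, so it obeys the same bound. The embedding $H^r(J)\subset C^1(J)$ finishes the proof. □

Let the window now be a ball. The Fourier transform of the unit ball of $\mathbf R^\nu$ is radial and satisfies
$$F_\nu(\tau):=\int_{|z|\le1}\cos(\tau z_1)\,dz=c_\nu\tau^{-(\nu+1)/2}\Big[\cos\Big(\tau-\frac{(\nu+1)\pi}4\Big)+O(\tau^{-1})\Big]\tag{3.7}$$
as $\tau\to\infty$, with $c_\nu>0$ [Stein and Weiss (1971), Chapter IV]. Hence $\|G*1_B\|_{H^r}\le c\|G\|_{H^\beta}$ when $r=(d+1)/2+\beta$. The combination of this decay with a one-dimensional Sobolev embedding follows the pattern of Stein (1976).

By monotone convergence, it suffices to bound $S_b(Z)$, uniformly in $j$, for $Z=Z_{t,\lambda}\cap\{|\partial_1\varphi_t|\ge1/j\}$. This set is compact and meets each line parallel to $e_1$ in finitely many points. The last $d$ points on each line contribute at most $c$ to $S_b(Z)$. For any other $x\in Z$, let $J_x$ be the segment from $x$ to its $d$th successor in $Z$ on that line. No point lies in more than $d+1$ of these segments.

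Suppose that $Z'$ is a set of such points, that $\varphi_t=G*1_B$ on $J_x$ for each $x\in Z'$, and that the union of these segments has volume at most $v$. Then
$$S_b(Z')\le c\,v^{1-b/2}\|G\|_{H^\beta}^b,\qquad r=\frac{d+1}2+\beta\in\Big(\frac32,d+1\Big),\quad b=\frac1{r-1}.\tag{3.8}$$
Indeed, $b(r-3/2)=1-b/2$, so Lemma 2 gives
$$|\partial_1\varphi_t(x)|^b\le c|J_x|^{1-b/2}[G*1_B]_{r,J_x}^b.$$
Now apply Hölder's inequality, using $\int\sum|J_x|\,dx'\le(d+1)v$ and $\int\sum[G*1_B]_{r,J_x}^2\,dx'\le c\|G*1_B\|_{H^r}^2$.

If $d\ge3$, take $\beta=0$ and $G=g_t1_{B^*}$. Then $S_b(Z_{t,\lambda})\le c$ with $1+1/b=(d+1)/2$. By Lemma 1, the stated order is achievable.

If $d=2$, the case $q=1$ is covered by Lemma 1(i), so let $q>1$. Convolve $\varphi_t$ with a nonnegative mollifier $\zeta$ of radius $\eta=h^{q/(q-1)}$, and let $\tilde m$ be the root of the new equation. The value $\tilde m(x)$ lies between the extremes of $m$ within distance $\eta$ of $x$. By Lemma 1(i), $|\tilde m-m|\le ch\Lambda$ on $Q$.

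The proof of Lemma 1 applies to $\tilde m$ with three changes. Volumes and integrals over the window carry the weight $1_B*\zeta$. Boundary integrals are averaged over translates. The Poincaré inequality for steep points is applied on the concentric ball of radius $1-\eta$, where the weight is $1$ and, for small $h$, both volumes $v_\pm$ are at least $c_0/2$.

Apply (3.8) with small $\beta>0$ and $G=(g_t1_{B^*})*\zeta$, for which $\|G\|_{H^\beta}\le c\eta^{-\beta}$. Lemma 1(ii) then holds for $\tilde m$ with $A=c\eta^{-2\beta}$ and $1+1/b>3/2$. Since $\beta$ is arbitrary, every order below the stated one is achievable.

All the counterexamples rest on the following lemma. Fix a bandwidth and rescale it to $1$, with $C$ containing the ball of radius $d$ about the origin.

**LEMMA 3.** *Let $\kappa\ge1$ and $0\le\varepsilon<1/2$. Suppose that along a sequence $\ell\to0$, with $\rho=\ell^\varepsilon$, there are sets $E\subset[-3,3]^d$ and densities $f$ satisfying Condition 2 with a fixed $M_1$, such that:*

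(a) *for $\eta\le\ell$, the $\eta$-neighborhood of $\partial E$ has volume at most $c\eta/\rho$;*

(b) *for $x$ in a subset of $[-1,1]^d$ of volume at least $c\rho$, the values of $\Phi(x)=\int_{B(x)}(1_E-\frac12)f$ at $x$ and $x+\pi\ell e_1$ have opposite signs and absolute value at least $c\ell^\kappa$.*

*Then no order greater than $\kappa(1-1/q)+2\varepsilon$ is achievable, and (2.2) fails if this number is less than $1$. If $f$ is constant on $U$, the same is true under Conditions 1–4.*

**PROOF.** Let $\theta(z)=L\min\{1,\operatorname{dist}(z,E^c)/\eta\}$, and let the errors be standard normal and independent of $X$. Take $\eta$ to be a small constant multiple of $\rho\ell^\kappa$. By (a),
$$\|\nabla\theta\|_{q,U}\le cL\rho^{-1}\ell^{-\kappa(1-1/q)}.$$
Where $\Phi\ge c\ell^\kappa$, the event $\theta(X)=L$ has conditional probability at least $\frac12+c'\ell^\kappa$ in the window. Where $\Phi\le-c\ell^\kappa$, the same holds for the event $\theta(X)=0$. For $L$ large, depending on $\ell$, it follows that $m\ge2L/3$ in the first case and $m\le L/3$ in the second.

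So the $L^q$ norm of $m(\cdot+\pi\ell e_1)-m$ on $[-1,1]^d$ is at least $cL\rho$. Inequality (2.1) then requires $\rho^2\le c\ell^{s-\kappa(1-1/q)}$, and (2.2) requires the same with $s=1$. Let $\ell\to0$. □

Take $f$ proportional on $U$ to $1+\frac12\cos(z_1/\ell)$. Let $E=\tau B$, with $\tau$ chosen so that this function has integral $\operatorname{vol}(B)/2$ over $E$. Then $\tau\to2^{-1/d}<1$, so $E\subset B(x)$ for all $x$ in a fixed neighborhood of the origin. There $\Phi(x)$ equals the normalizing constant of $f$ times
$$-\tfrac14\cos(x_1/\ell)\int_B\cos(z_1/\ell)\,dz.\tag{3.9}$$
By (3.7), the integral has exact order $\ell^{(d+1)/2}$ along a suitable sequence. Lemma 3 applies with $\kappa=(d+1)/2$ and $\varepsilon=0$, and Theorem 1 follows. □

**PROOF OF THEOREM 2.** Under Condition 4, $V_t(x)=\int_{B(x)}|\nabla g_t|$. A bounded function of bounded variation has almost half a derivative in $L^2$, and this is the source of the improvement. The difficulty is that the variation is controlled only inside individual windows centered on $Z_{t,\lambda}$. It may be arbitrarily large just outside them. The subscript $t$ is dropped from $g$, $\varphi$ and $V$ below.

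**LEMMA 4.** *Under Condition 4, $S_1(Z_{t,\lambda})\le c\lambda$ for balls and for cubes.*

**PROOF.** Put $\sigma(x)=\int_{\partial B(x)}|\nabla g|$, so that $|\partial_1^2\varphi|\le\sigma$ and $|\partial_1V|\le\sigma$. We first show that
$$\int_Q\sigma e^{-V/\lambda}\le c\lambda.\tag{3.10}$$
This is a continuous analogue of the bound of Clarkson and Shor (1989) for the low levels of an arrangement.

Split $|\nabla g|$ on $B^*$ by a fixed finite smooth partition of unity, with the $j$th piece supported within distance $1/4$ of a point $z^{(j)}$. Let $\sigma_j$ and $V_j$ be the corresponding parts of $\sigma$ and $V$. On $\partial B(x)$ we have $\mathbf n\cdot(z-x)=1$. For $x\in Q$, it follows that $\mathbf n\cdot z^{(j)}\ge1/2$ on the support of the $j$th piece. Thus $\sigma_j\le2z^{(j)}\cdot\nabla V_j$, and
$$\int_Q\sigma_je^{-V/\lambda}\le-2\lambda\int_Qz^{(j)}\cdot\nabla e^{-V_j/\lambda}\le c\lambda.$$
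Summing over $j$ proves (3.10).

On a line parallel to $e_1$, the function $\psi=e^{-V/\lambda}\partial_1\varphi$ vanishes between any two zeros of $\varphi$. The sum of $|\psi|$ over the zeros of $\varphi$ in $Q$ is therefore at most $\sup|\psi|+\int|\partial_1\psi|\,dx_1$. Now $|\psi|\le c$ and $|\partial_1\psi|\le c\sigma e^{-V/\lambda}$, while $e^{-V/\lambda}\ge e^{-1}$ on $Z_{t,\lambda}$. Integrate over $x'$ and use (3.10). □

For $d=2$, Lemmas 1 and 4 give all the positive assertions of the theorem.

Let $d\ge3$, and take $Z$ and $J_x$ as in the proof of Theorem 1, with $Z$ nonempty. The points of $Z$ will be grouped according to how deeply their windows lie inside the union of all windows centered on $Z$.

For $x\in Q$ and a unit vector $\omega$, let $R_x(\omega)\in[7/8,9/8]$ solve $|R_x(\omega)\omega-x|=1$. Define
$$R(\omega)=\max_{x\in Z}R_x(\omega),\qquad D(x)=\min_\omega\,[R(\omega)-R_x(\omega)].$$
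Then $0\le D\le1/4$ on $Z$. Differentiation gives
$$\nabla_xR_x(\omega)=\frac{\mathbf n}{\mathbf n\cdot\omega},\qquad\mathbf n=R_x(\omega)\omega-x,\qquad\tfrac34\le\mathbf n\cdot\omega\le1.$$
So $D$ is Lipschitz with constant $2$. Cover the unit sphere by finitely many caps $\{\omega\cdot\omega_j\ge3/4\}$, and let $D_j$ be the minimum defining $D$ restricted to the $j$th cap. On that cap $\mathbf n\cdot\omega_j\ge1/2$, so $D_j$ decreases at rate at least $1/2$ in the direction $\omega_j$. Since $D=\min_jD_j$,
$$\operatorname{vol}\{x\in Q:|D(x)|\le3\rho\}\le c\rho,\qquad\rho>0.\tag{3.11}$$

For $\rho\le1/4$, set
$$\Omega_\rho=\{\tau\omega:|\omega|=1,\ 0\le\tau\le R(\omega)-\rho/2\},\qquad G_\rho=g1_{\Omega_\rho}.$$
The functions $R_x$ and $R$ are uniformly Lipschitz in $\omega$, so $\Omega_\rho$ has bounded perimeter. Choose a maximizer $x\in Z$ for each direction in a net whose mesh is a small multiple of $\rho$. The resulting windows, at most $c\rho^{1-d}$ in number, cover $\Omega_\rho$. Each carries variation at most $\lambda$, so $G_\rho$ has total variation at most $c\lambda\rho^{1-d}$. Consequently
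$$\int|G_\rho(z+v)-G_\rho(z)|^2dz\le c\min\{1,\lambda\rho^{1-d}|v|\}.$$
Integration against $|v|^{-d-2\beta}dv$ yields
$$\|G_\rho\|_{H^\beta}\le c(\lambda\rho^{1-d})^\beta,\qquad0<\beta<\tfrac12.\tag{3.12}$$

Fix such a $\beta$, with $r$ and $b$ as in (3.8), and note that $b<1$. Assign to $x$ the number $\rho\in\{1,\frac12,\frac14,\dots\}$ for which
$$\rho\le\max\{D(x),4|J_x|\}<2\rho.$$
Then $|D|\le3\rho$ on $J_x$. By (3.11), the segments assigned to $\rho$ fill a volume of at most $c\rho$.

First consider the points with $D(x)\ge4|J_x|$. On their segments $D\ge\rho/2$, so the windows lie in $\Omega_\rho$ and $\varphi=G_\rho*1_B$. By (3.8) and (3.12), those assigned to $\rho$ contribute to $S_b(Z)$ at most
$$c\rho^{1-b/2}(\lambda\rho^{1-d})^{\beta b}=c\lambda^{\beta b}\rho^{b(d-2)(1/2-\beta)}.$$

The other points assigned to $\rho$ have $\rho/4\le|J_x|<\rho/2$. Their number on a line therefore has integral over $x'$ at most $c$. Lemma 2, with order $r_0=(d+1)/2$, gives $|\partial_1\varphi(x)|\le c\rho^{(d-2)/2}[\varphi]_{r_0,J_x}$. Also $\int\sum[\varphi]_{r_0,J_x}^2dx'\le c\|g1_{B^*}\|_{L^2}^2\le c$. By Hölder's inequality, these points contribute at most $c\rho^{b(d-2)/2}$.

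Both bounds are summable over $\rho$, so $S_b(Z_{t,\lambda})\le c\lambda$. By Lemma 1, the order $\min\{1,r(1-1/q)\}$ is achievable. Since $r$ can be arbitrarily close to $(d+2)/2$, the positive assertions follow.

It remains to construct the counterexample, for any $d\ge2$. Let $f$ be constant and $\kappa=(d+2)/2$. Fix $0<\varepsilon<1/2$ and an integer $N>\kappa/\varepsilon$, and put $\rho=\ell^\varepsilon$. Only centers $x\in[-\frac32,\frac32]^d$ with $\rho/2\le x_2\le\rho$ will be considered. The set $E$ has two parts. A fine comb makes $\operatorname{vol}(E\cap B(x))$ oscillate, and a coarser family of sheets holds its mean at one half of the window.

*The comb.* Let $K=\{z:\cos(z_1/\ell)>0,\ |z_2|<\ell\}$. Let $W(v)=c(1-v^2)_+^{(d-1)/2}$ be the $(d-1)$-dimensional volume of the section of $B$ at height $v$. Expanding the square wave in its Fourier series gives
$$\operatorname{vol}(K\cap B(x))=\tfrac12(1_{[-\ell,\ell]}*W)(x_2)+\Psi(x),\tag{3.13}$$
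where, with $\varrho=[1-(z_2-x_2)^2]^{1/2}$,
$$\Psi(x)=\sum_{j=1,3,5,\dots}\frac{2(-1)^{(j-1)/2}}{\pi j}\cos(jx_1/\ell)\int_{-\ell}^\ell\varrho^{d-1}F_{d-1}(j\varrho/\ell)\,dz_2.$$
Thus $\Psi(x+\pi\ell e_1)=-\Psi(x)$, and $|\Psi|\le c\ell^\kappa$ by (3.7).

In the last integral $\varrho=(1-x_2^2)^{1/2}+o(\ell)$, so the coefficient of $\cos(x_1/\ell)$ is
$$c\ell^\kappa\big[\cos\big((1-x_2^2)^{1/2}/\ell-d\pi/4\big)+o(1)\big].$$
On $[\rho/2,\rho]$ the phase is monotone with derivative of exact order $\rho/\ell$, and $\rho^2/\ell\to\infty$. Hence the coefficient has absolute value at least $c\ell^\kappa$ for a fixed fraction of these $x_2$. For such $x_2$, the upper bound on $\Psi$ forces $|\Psi|\ge c\ell^\kappa$ on a fixed fraction of each period in $x_1$. Therefore
$$|\Psi|\ge c\ell^\kappa\ \text{ on a set of these centers in }[-1,1]^d\text{ of volume at least }c\rho.\tag{3.14}$$

*The sheets.* There are smooth functions $\xi_0,\dots,\xi_N$, compactly supported in $(1/2,3/2)$, with $(\xi_i*W)^{(j)}(0)=1_{\{i=j\}}$ for $0\le i,j\le N$. Otherwise $W$ would satisfy, as a distribution on that interval, a nontrivial homogeneous linear differential equation with constant coefficients. It would then be analytic there, although it is positive to the left of $1$ and zero to the right.

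Let $\gamma\le1/8$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\gamma,\gamma]$ and to $0$ off $[-2\gamma,2\gamma]$. For $\ell<\gamma$, set
$$\psi=\tfrac12(\chi-1_{[-\ell,\ell]})*W,\qquad p=\tfrac12(1-\chi)+\sum_{i=0}^N\psi^{(i)}(0)\,\xi_i.$$
Since $W$ is smooth on $[-\frac12,\frac12]$, the derivatives of $\psi$ of orders $0,\dots,N+1$ are $O(\gamma)$ on $[-\frac14,\frac14]$. Fix $\gamma$ so small that $0\le p\le3/4$. The function $p$ vanishes on $[-\gamma,\gamma]$, and each of its derivatives is bounded uniformly in $\ell$. By Taylor's theorem,
$$(p*W)(x_2)+\tfrac12(1_{[-\ell,\ell]}*W)(x_2)=\tfrac12\operatorname{vol}(B)+O(\rho^N).\tag{3.15}$$

Let $K'$ be the set of $z$ with $|z_1-j\rho|<\rho\,p(z_2)/2$ for some integer $j$. It is disjoint from $K$, and $\operatorname{vol}(K'\cap B(x))=\rho\sum_jH(j\rho)$, where
$$H(v)=\int_{-1/2}^{1/2}\!\int p(z_2)1_{\{\Delta\le1\}}\,dz_2\cdots dz_d\,d\tau,\qquad\Delta=(v+\rho\tau p(z_2)-x_1)^2+\sum_{i\ge2}(z_i-x_i)^2.$$
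For small $\ell$, the function $H$ is supported in $(-3,3)$, and $|\partial\Delta/\partial z_2|\ge\gamma/2$ whenever $|v|\le3$ and $|z_2|\ge\gamma/2$. On each of the half-lines $\pm z_2>\gamma/2$, replace $z_2$ by $\Delta$ as a variable of integration. The new integrand extends smoothly by zero, because $p$ vanishes on $[-\gamma,\gamma]$. The region of integration can then be taken as $0\le\Delta\le1$ and $|z_i-x_i|\le1$ for $i\ge3$, which does not depend on $v$.

So $H$ is smooth, with each derivative bounded uniformly in $\ell$ and $x$. Poisson's summation formula now gives
$$\operatorname{vol}(K'\cap B(x))=\int H+O(\rho^N)=(p*W)(x_2)+O(\rho^N).\tag{3.16}$$

Let $E=(K\cup K')\cap[-3,3]^d$. By (3.13), (3.15) and (3.16), $\Phi$ is a constant multiple of $\Psi+O(\rho^N)$, and $\rho^N=o(\ell^\kappa)$. With (3.14), this verifies (b) of Lemma 3. The boundary of $E$ lies in the faces of the cube, the boundaries of $O(1/\ell)$ boxes having two sides of order $\ell$, and $O(1/\rho)$ uniformly Lipschitz graphs. This verifies (a). Since $\varepsilon$ was arbitrary, Theorem 2 follows. □

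**PROOF OF THEOREM 3.** The first order is achievable by Lemma 1(i), and the second by Lemmas 1(ii) and 4.

Under Conditions 1–3, use the example leading to (3.9), with $B=[-1,1]^d$. The integral there equals $2^d\ell\sin(1/\ell)$, so Lemma 3 applies with $\kappa=1$ and $\varepsilon=0$.

Under Conditions 1–4, use the comb $K$, with $2/\ell$ an odd multiple of $\pi$. For $|x_2|\le1/2$,
$$\operatorname{vol}(K\cap B(x))=2^{d-1}\ell\,[1+\ell\,\Theta(x_1/\ell)],$$
where $\Theta$ is a triangular wave of amplitude $\pi/2$ with $\Theta(v+\pi)=-\Theta(v)$. Let $E$ be the union of $K\cap[-3,3]^d$ and $\{z\in\tau B:|z_2|\ge\ell\}$, with $\tau$ chosen to give the second set volume $2^{d-1}(1-\ell)$. Then $\tau\to2^{-1/d}$, so the second set lies in $B(x)$ for all $x$ in a fixed neighborhood of the origin. There $\Phi(x)$ is a constant multiple of $\ell^2\Theta(x_1/\ell)$. Lemma 3 applies with $\kappa=2$ and $\varepsilon=0$. □
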